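# A Cost Law for Keeping Long Language Model Outputs Safe by Voting and Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated Checking with Regeneration (RCR) makes a short output safe by letting stochastic checkers vote on it. Applied separately to each of $T$ steps, it pays order $\ln(T/\delta)$ per step for failure probability $\delta$. We determine when checks on longer windows remove this overhead, allowing such checks to be both dearer and less accurate.

Suppose that at each dyadic length a known gap separates the approval rates of safe and unsafe windows. Suppose also that the rates stay away from 0 and 1, and that information per unit price does not grow with length. Let $E_j$ be the largest value of length × Kullback–Leibler divergence / price over lengths up to $2^j$. For $T=2^J$, the optimal worst-case cost per step over all adaptive protocols is asymptotic to

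$$I=\ln 2\sum_{j=1}^{J}\frac1{E_j}+\frac{\ln(1/\delta)}{E_J}$$

as $\delta\to0$ and $I\to\infty$. For fixed $\delta\le1/2$, it is bounded in $T$ if and only if $\sum_j1/E_j<\infty$. A nested form of RCR attains these bounds, and its failure guarantee holds against any generator.

We also treat checkers with no gap, in a model where a window is judged by its worst step. Under power-law assumptions we locate the exact threshold for bounded cost.

## 1. Introduction

Language models increasingly produce long outputs, such as programs, proofs and sequences of tool calls, in which one bad step can spoil the whole. A generator with a fixed error rate per step will almost surely fail on a long enough task. Improving the generator only postpones the failure.

One remedy is to check the generator's work. In the RCR scheme of Watts and Sokol (2024), $n$ stochastic checkers vote on a proposed output, and it is regenerated if at least $k$ disapprove. They show that failure falls exponentially with cost when the most-approved output is safe, and they propose this as a way for cheap models to control expensive ones. For a long output, however, each step must be made safe to level $\delta/T$, so checking eventually dominates the bill.

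This logarithm recurs in recent work. Meyerson et al. (2025) complete a million-step task by per-step voting at cost $\Theta(T\ln T)$, and related overheads appear in Zhao et al. (2026) and Liu et al. (2026). A natural alternative is to check several steps at once. Li et al. (2026) and the authors of *How Much Should a Verifier Read at Once?* (2026) search a given trace by interval checks, the latter with length-dependent error rates. Han et al. (2026) measure how window length affects LLM monitors.

Some of the relevant ideas are much older. When a check has the same price and accuracy at every length, backtracking and hierarchical checking are known ways to remove logarithms (Schulman, 1992; Feige et al., 1994). Elias (1954) used ever longer blocks with summable overheads to drive errors to zero. Our protocol borrows this architecture. Size-dependent noise has been studied for locating a single target (Kaspi et al., 2018). In noisy group testing at constant prevalence, classifying all $T$ items takes $\Theta(T\ln T)$ tests, with known constants (Hintze et al., 2024). Regeneration changes that problem, because doubtful items can be replaced.

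This paper asks how good a checker must be on long windows for the logarithm to disappear, and what the optimal cost is when it does not. To our knowledge, neither a necessary and sufficient condition nor a matching leading constant was known. The main new tool is a potential function that bounds the progress bought by any check under any adaptive protocol. It combines the leave-one-out viewpoint of group-testing converses (Aldridge, 2019) with a drift argument for log-odds in the tradition of Burnashev (1976).

## 2. Model

An output consists of $T=2^J$ steps. Each step is *clean* or *flawed*, and its status is fixed when it is generated. A prefix is *safe* if all its steps are clean. At any time, a protocol may do one of three things:

- extend any prefix generated so far, possibly the empty one, by one step at cost 1;
- buy a check of *format* $j\le J$ at price $c_j>0$, which reads a window of at most $2^j$ consecutive steps and approves or disapproves;
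- release a prefix of length $T$ and stop.

Protocols may be adaptive and randomized. They know the model's parameters, but they learn about individual steps only through checks. A protocol *fails* if it releases an unsafe output. Our lower bounds also allow a check to read any set of at most $2^j$ generated steps.

Fix $b\in(0,1)$ and $\eta\in(0,1/2)$. Each format has approval rates $\eta\le q_j<p_j\le1-\eta$. Writing $D$ for the Kullback–Leibler divergence between Bernoulli laws, put

$$\Delta_j=p_j-q_j,\qquad r_j=\frac{D(p_j\|q_j)}{c_j},\qquad e_j=2^jr_j,\qquad E_j=\max_{i\le j}e_i .$$

Thus $r_j$ is the information per unit price, and the *efficiency* $e_j$ credits that information to every step read. We assume throughout that $r_j$ is nonincreasing.

### 2.1 Checkers with a gap

The first model makes two assumptions, each conditional on the entire past.

**(V)** A check of format $j$ approves with probability at least $p_j$ if the prefix ending with its window is safe. It approves with probability at most $q_j$ if the window contains the first flaw of that prefix.

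**(G)** A step that extends a safe prefix is flawed with probability at most $b$.

Nothing is assumed about steps generated after a flaw, or about checks that read only such steps. Errors may therefore compound arbitrarily.

Let $C^*(T,\delta)$ be the infimum of the worst-case expected cost, divided by $T$, over protocols that fail with probability at most $\delta$ in every environment satisfying (V) and (G).

In the *homogeneous environment*, steps are flawed independently with probability $b$. A check approves with probability $p_j$ if all the steps it reads are clean, and $q_j$ otherwise. For $T=1$ this is the model behind Estimator 1 of Watts and Sokol.

### 2.2 Checkers without a gap

Their Estimator 2 reflects the fact that some bad outputs are much harder to notice than others. To capture this, give each step an independent *severity* $\theta_i\in[0,1]$. With probability $1-b$ the severity is 0 and the step is clean. Let $\nu$, of total mass $b$, be the law of the severity restricted to $(0,1]$. A check of format $j$ on a set $S$ approves with probability

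$$p_j-\Delta_j\max_{i\in S}\theta_i ,$$

independently of other checks given the severities. We call this the *weakest-link environment*. If $\nu$ has mass arbitrarily near 0, no gap separates safe from unsafe approval rates.

## 3. Results

Throughout, $0<\delta\le1/2$ and

$$I=I(T,\delta)=\ln 2\sum_{j=1}^{J}\frac1{E_j}+\frac{\ln(1/\delta)}{E_J}.$$

**Theorem 1 (the cost law).** *There is a constant $K$, depending only on $\eta,b,r_0$, such that*

$$(1-\delta)I-K\;\le\;C^*(T,\delta)\;\le\;I+K(1+I)^{3/4}.$$

*The lower bound already holds in the homogeneous environment. The upper bound is attained by nested RCR, which uses only votes with fixed $(n,k)$. Its failure probability is at most $\delta$ under (V) alone, even for an adversarial generator. Assumption (G) is needed only for termination and cost.*

For $T=1$ this recovers the log-linear law of Watts and Sokol. For long outputs it gives a dichotomy.

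**Corollary 2.** *If $\sum_j1/E_j=\infty$, then $C^*(T,1/2)\to\infty$. If $\sum_j1/E_j<\infty$, then failure probability $\min(1/2,e^{-E_J})$ is achievable at a cost per step bounded independently of $T$. This probability vanishes faster than every power of $1/T$.*

The last assertion holds because a convergent series with nonincreasing terms satisfies $J/E_J\to0$. Two pricing schemes illustrate the result.

- **Flat price.** Suppose the gap on windows of length $s\ge2$ is of order $(\ln s)^a/\sqrt s$, with $a\ge0$. For fixed $\delta$, the optimal cost per step has order $(\ln T)^{1-2a}$ if $a<1/2$, and $\ln\ln T$ if $a=1/2$. It is bounded if $a>1/2$.
- **Price at least proportional to length.** Then $E_\infty=\sup_je_j$ is finite, and $C^*\sim\ln(T/\delta)/E_\infty$ as $T\to\infty$ and $\delta\to0$. No protocol avoids the logarithm.

In the homogeneous environment, many flaws are no more visible than one. The next theorem shows that the dichotomy persists when additional flaws help the checker with diminishing returns.

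**Theorem 3 (diminishing returns).** *Let steps be flawed independently with probability $b$, and let $c_j\ge c_0$ for all $j$. Suppose that, independently given the flaws, a check of format $j$ on $S$ approves with probability $a(X)=a_{j,S}(X)\in[\eta,1-\eta]$, where $X$ is the set of flawed steps in $S$. For $i\in S\setminus X$, write $d(i|X)=a(X)-a(X\cup\{i\})$. Assume that:*

- *$a(\emptyset)=p_j$;*
- *$d(i|X)$ is nonnegative and nonincreasing in $X$;*
- *$\Delta_j\le d(i|\emptyset)\le B\Delta_j$ for a constant $B$.*

*Then the optimal cost per step in this particular environment lies between $(1+I)/K$ and $K(1+I)$, where $K$ depends only on $\eta,b,r_0,c_0,B$.*

Finally, bounded cost does not require a gap.

**Theorem 4 (no gap).** *In the weakest-link environment, suppose that for some $\gamma>0$, $\sigma\in[0,1]$ and $B\ge1$,*

$$B^{-1}\le\frac{\nu((0,t])}{t^{2/\gamma}}\le B\quad(0<t\le1),\qquad B^{-1}\le\frac{e_j}{2^{\sigma j}}\le B\quad(j\ge0).$$

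*Let $C_\nu(T,\delta)$ be the optimal cost per step. If $\gamma\ne\sigma$, then*

$$C_\nu(T,\delta)\asymp1+T^{\gamma-\sigma}\delta^{-\gamma}.$$

*If $\gamma=\sigma$, then*

$$J+\delta^{-\gamma}\;\lesssim\;C_\nu(T,\delta)\;\lesssim\;(J+1)^{1+\gamma}\ln(J+2)+\delta^{-\gamma}.$$

*The constants depend only on $\eta,b,B,\gamma,\sigma$. In particular, for fixed $\delta$ the cost per step is bounded in $T$ if and only if $\sigma>\gamma$.*

Here a single step costs order $\delta^{-\gamma}$, so exponential scaling fails. Nevertheless, when $\sigma>\gamma$, an entire long output can reach failure probability of order $T^{1-\sigma/\gamma}$ at bounded cost per step.

## 4. Discussion

The formula for $I$ has a simple explanation. Once the flaw rate is about $2^{-j}$, a window of $2^j$ steps is often clean, so a check on it tells us something about every step in it. A much longer window is usually spoiled by some other flaw. Halving the flaw rate at that point therefore costs about $(\ln2)/E_j$ per step. The sum in $I$ adds these costs until the whole output is likely to be safe, and the last term buys the remaining confidence. Whether weak checkers can supervise long outputs at bounded overhead thus depends on one measurable curve, their efficiency as a function of length.

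The results have limits. Nested RCR needs steps to be reversible until release. Assumption (V) excludes flaws that checkers systematically miss. The lower bounds concern binary verdicts and do not cover checkers that report where a flaw is. We have not determined the limiting cost when the series converges, and the bounds in Theorem 4 do not match when $\gamma=\sigma$. We report no experiments.

## Impact Statement

This work concerns the cost of preventing unsafe outputs. Its guarantees depend on assumptions about checkers, which would have to be validated at every window length used before being relied on in deployment.

## Appendix: Proof

We first price a single vote and nest such votes to obtain the upper bound in Theorem 1. We then develop the potential argument and apply it to all three theorems.

The constant $K$ may change from line to line. It depends only on the parameters allowed in the theorem being proved. For $a,a'\in[\eta,1-\eta]$ we use the standard bounds

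$$2(a-a')^2\le D(a\|a')\le\min\{2(a-a')^2/\eta,\ \ln(1/\eta)\}.\tag{1}$$

### A.1 A single vote

**Lemma 5.** *Let $\alpha,\beta\in(0,1/2]$ and $\xi\in(0,1]$. In format $j$ there is an $(n,k)$ rule, called an $(\alpha,\beta)$-vote, with the following properties. It rejects with probability at most $\alpha$ if every check has conditional approval probability at least $p_j$. It accepts with probability at most $\beta$ if every check has conditional approval probability at most $q_j$. Its cost is at most*

$$\frac{(1+\xi)\ln(1/\beta)+K\xi^{-1}\ln(1/\alpha)}{r_j}.$$

*Proof.* Drop the index $j$, and write $D=D(p\|q)$ and $z=\sqrt{\ln(1/\alpha)/2}$. Accept if at least $np-z\sqrt n$ of $n$ checks approve. In each of the two cases, the number of approvals is stochastically bounded by a binomial variable.

Hoeffding's inequality bounds false rejection by $e^{-2z^2}=\alpha$. Chernoff's bound with parameter $\lambda=\ln\frac{p(1-q)}{q(1-p)}$ bounds false acceptance by $\exp(-nD+\lambda z\sqrt n)$.

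We have $\lambda\le2\Delta/\eta\le\sqrt{2D}/\eta$. Hence $\lambda z\sqrt n\le w\sqrt{nD}$, where $w=\eta^{-1}\sqrt{\ln(1/\alpha)}$. It therefore suffices that $\sqrt{nD}\ge\sqrt{\ln(1/\beta)}+w$. The least such $n$ satisfies

$$nD\le(1+\xi)\ln(1/\beta)+2w^2/\xi+\ln(1/\eta),$$

and the cost is $nc=nD/r$. ∎

### A.2 The upper bound in Theorem 1

*RCR with cap $R$* draws candidate continuations of a fixed prefix and returns the first that passes an $(\alpha,\beta)$-vote. If it reaches the $R$-th candidate, it returns that one unchecked.

Suppose the prefix is safe and each candidate is unsafe with conditional probability at most $g$. Let $1-(1-g)(1-\alpha)\le\rho<1$. By (V), attempt $t$ is reached with probability at most $\rho^{t-1}$. So the returned continuation is unsafe with probability at most

$$g\left(\frac{\beta}{1-\rho}+\rho^{R-1}\right).\tag{2}$$

**Levels.** Fix $\varepsilon\in(0,1/8]$ and set $j_0=0$. Let $j_{l+1}$ be the least $j\in(j_l,J]$ with $e_j\ge(1+\varepsilon)e_{j_l}$. If there is none, set $L=l$ and $j_{L+1}=J$. Put $m_l=2^{j_{l+1}-j_l}$.

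Then $E_j\le(1+\varepsilon)e_{j_l}$ for $j_l\le j<j_{l+1}$, and also for $j=J$ and $l=L$. Writing $I_1$ for the first term of $I$, we obtain

$$\sum_{l=0}^L\frac{\ln m_l}{e_{j_l}}\le(1+\varepsilon)\Big(I_1+\frac1{r_0}\Big),\qquad\frac1{e_{j_L}}\le\frac{1+\varepsilon}{E_J},\qquad e_{j_l}\ge(1+\varepsilon)^lr_0.\tag{3}$$

Set

$$\alpha_l=\varepsilon2^{-l-1},\quad R_l=4+\log_2m_l,\quad\beta_l=\frac1{8R_lm_l},\quad P_l=\prod_{i<l}R_i,\quad g_l=\frac{\alpha_l}{P_l}.$$

**Construction.** A *level-0 candidate* is one step produced by capped RCR in format 0. For this we take $\alpha=1/2$, $\rho=(1+b)/2$, $\beta=(1-\rho)\alpha_0/2$ and $\xi=1$, with the least cap $R$ satisfying $\rho^{R-1}\le\alpha_0/2$. By (G) and (2), from a safe prefix this step is flawed with probability at most $g_0=\alpha_0$. Its cost is always at most some $v_{-1}\le K\ln^2(1/\varepsilon)$.

For $0\le l\le L$, define:

- A *level-$l$ block* is the result of RCR with cap $R_l$ on level-$l$ candidates. It uses an $(\alpha_l,\beta_l)$-vote in format $j_l$, with $\xi=\varepsilon$.
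- A *level-$(l+1)$ candidate* consists of $m_l$ consecutive level-$l$ blocks.

A *draft* is a level-$(L+1)$ candidate started from the empty prefix. It has $T$ steps.

**Reliability of a draft.** We claim that, from a safe prefix, a level-$l$ candidate is unsafe with probability at most $g_l$. Given this for $l$, apply (2) with $\rho=2\alpha_l\le1/4$. We have

$$\frac{\beta_l}{1-\rho}\le\frac1{4R_lm_l},\qquad\rho^{R_l-1}\le\frac1{64m_l^2}\le\frac1{4R_lm_l}.$$

So a level-$l$ block started from a safe prefix is unsafe with probability at most $g_l/(2R_lm_l)$. A union bound over the position of the first unsafe block gives $g_l/(2R_l)=g_{l+1}$ for the next candidate. This proves the claim.

**Cost of a draft.** Let $v_l$ be the cost of one level-$l$ vote divided by $2^{j_l}$, and let $U=\sum_{l=-1}^Lv_l$. We have $\ln(8R_l)\le\varepsilon\ln m_l+K/\varepsilon$ and

$$\sum_{l\ge0}\varepsilon^{-1}(1+\varepsilon)^{-l}\ln(1/\alpha_l)\le K\varepsilon^{-3}.$$

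Lemma 5 and (3) therefore give $U\le(1+K\varepsilon)I_1+K\varepsilon^{-3}$.

The caps ensure, by induction, that a level-$l$ candidate never costs more than $P_l\sum_{i=-1}^{l-1}v_i$ per step. A level-$l$ block therefore never costs more than $P_{l+1}U$ per step.

Let $u_l$ be the worst-case expected cost per step of a level-$l$ candidate started from a safe prefix. Within a level-$(l+1)$ candidate, a given block starts from an unsafe prefix with probability at most $g_{l+1}$. Hence

$$u_{l+1}\le\frac{u_l+v_l}{1-2\alpha_l}+g_{l+1}P_{l+1}U=\frac{u_l+v_l}{1-2\alpha_l}+\alpha_{l+1}U.$$

Since $u_0\le v_{-1}$ and $\sum_l\alpha_l\le\varepsilon$, a draft has expected cost per step at most $U(1+\varepsilon)/(1-2\varepsilon)$.

**The audit.** Cut the $t$-th draft, for $t\ge1$, into $m_L$ windows of length $2^{j_L}$. Give each window an $(\varepsilon,\delta2^{-t-1})$-vote in format $j_L$, with $\xi=\varepsilon$. If that vote rejects, hold an *appeal*, which is an $(\varepsilon/m_L,\delta2^{-t-1})$-vote with $\xi=1$. Release the draft if every window passes one of its votes. Otherwise produce a new draft.

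If the draft is unsafe, the window containing its first flaw passes with probability at most $\delta2^{-t}$. Summing over $t$ bounds failure by $\delta$. This argument uses only (V).

Under (G), a draft is unsafe with probability at most $\varepsilon$, and a safe draft is rejected with probability at most $\varepsilon$. So draft $t$ is reached with probability at most $(2\varepsilon)^{t-1}$, and each of its windows then needs an appeal with probability at most $2\varepsilon$. By Lemma 5, the expected cost per step of its audit is at most

$$\frac{(1+K\varepsilon)\ln(1/\delta)+K\varepsilon\ln m_L+Kt+K\varepsilon^{-2}}{e_{j_L}}.$$

Add the cost of the draft, use (3), and sum over $t$. The total is at most $(1+K\varepsilon)I+K\varepsilon^{-3}$ per step. Taking $\varepsilon=(1+I)^{-1/4}/8$ proves the upper bound. ∎

### A.3 Leave-one-out odds

In all the environments used for lower bounds, steps have independent types $\theta_1,\theta_2,\dots$, indexed in order of generation. Type 0 is clean, and $\nu$ is the law restricted to the flawed types. In Theorems 1 and 3, $\nu$ is a point mass of weight $b$ at 1.

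Let $H$ denote the history, including the protocol's random seed. Let $\Lambda_H(\theta)$ be the product of the probabilities of the observed verdicts given the types. Write $\theta^{i\to t}$ for $\theta$ with its $i$-th entry replaced by $t$. For a clean step $i$ and a set $A$ of flawed types, define

$$\omega_i(dt)=\frac{\Lambda_H(\theta^{i\to t})}{\Lambda_H(\theta)}\,\frac{\nu(dt)}{1-b},\qquad W_i^A=\omega_i(A).$$

Thus $W_i^A$ is the odds of $\theta_i\in A$ against $\theta_i=0$, given the history and all other types. It starts at $w_A=\nu(A)/(1-b)$.

For every nonnegative $\varphi$, both after a fixed number of actions and at release,

$$\mathbb E\Big[\mathbf 1_{\theta_i=0}\int\varphi(H,\theta^{i\to t})\,\omega_i(dt)\Big]=\mathbb E\big[\mathbf 1_{\theta_i\ne0}\,\varphi(H,\theta)\big].\tag{4}$$

To see this, fix the seed and sum over the possible histories. Each has probability $\Lambda_H(\theta)$ given $\theta$, and this cancels the denominator in $\omega_i$. Since $\varphi$ may depend on $H$, the identity also holds conditionally on $H$.

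Consider a check that reads a clean step $i$ and has approval probability $a$. Let $\bar a$ be the $\omega_i$-weighted average, over $t\in A$, of the approval probability under $\theta^{i\to t}$. The check multiplies $W_i^A$ by

$$\frac{\bar a}{a}\ \text{ with probability }a,\qquad\frac{1-\bar a}{1-a}\ \text{ with probability }1-a.\tag{5}$$

In particular, $W_i^A$ is a martingale given $\theta$. It changes only when step $i$ is read.

**Lemma 6.** *Take finitely many triples $(A,\Psi,\psi)$. In each, let $\Psi\ge0$ be continuous with $\Psi(w_A)=0$, and let $\psi\le\Psi$ be convex and nonincreasing. Put*

$$Z=\sum_{(A,\Psi,\psi)}\ \sum_{i\text{ clean}}\Psi(W_i^A).$$

*Suppose that, conditionally on $H$, every check of format $j$ raises $Z$ by at most $Mc_j$ in expectation. Then a protocol that fails with probability at most $\delta$ has expected cost per step at least*

$$\frac{1-\delta}{M}\sum_{(A,\Psi,\psi)}\psi(2\delta/T).$$

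*Proof.* We may assume that the expected cost is finite and the displayed sum is positive. The process $Z$ starts at 0, is unchanged by generation, and is bounded after any fixed number of actions. Summing the increments and applying Fatou's lemma gives $\mathbb EZ_{\rm end}\le M\,\mathbb E[\text{cost}]$.

Let $O$ be the set of released steps and $G$ the event that they are all clean. By (4),

$$\mathbb E\Big[\mathbf 1_G\sum_{i\in O}W_i^A\Big]\le\Pr(O\text{ contains exactly one flaw})\le\delta.$$

Since $\Pr(G)\ge1-\delta\ge1/2$, the average of $W_i^A$ over $O$ has conditional expectation at most $2\delta/T$ given $G$. Now drop all terms of $Z_{\rm end}$ except those with $i\in O$ on $G$, and apply Jensen's inequality to each $\psi$. This gives $\mathbb EZ_{\rm end}\ge(1-\delta)T\sum\psi(2\delta/T)$. ∎

### A.4 The lower bounds in Theorems 1 and 3

Here $A=\{1\}$, and we write $W_i=W_i^A$ and $w_0=b/(1-b)$. For a given check, let $a$ be its approval probability, and let $a_i$ be what that probability would be if the clean step $i$ were flawed.

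**Lemma 7.** *Let $\mathcal E:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\mathcal E(x)/x$ nonincreasing. Suppose every check of format $j$ on a set $S$ satisfies*

$$\mathbb E\Big[\sum_{i\in S\text{ clean}}\frac{D(a\|a_i)}{\mathcal E(1/W_i)}\ \Big|\ H\Big]\le Mc_j.$$

*Then failure probability at most $\delta$ requires expected cost per step at least*

$$\frac{1-\delta}{M}\left(\int_0^{\ln(T/\delta)}\frac{du}{\mathcal E(e^u)}-\frac{K_b}{\mathcal E(1)}\right),$$

*where $K_b$ depends only on $b$.*

*Proof.* Define

$$\Phi(w)=\int_w^{w_0}\frac{dy}{y\,\mathcal E(1/y)}.$$

The hypotheses on $\mathcal E$ make $\Phi$ convex and decreasing in $w$, but concave in $u=-\ln w$. Its derivative in $u$ is $1/\mathcal E(e^u)$.

Let $\lambda=-\Phi'(w_0)$, and set

$$\Psi(w)=\Phi(w)+\lambda(w-w_0),\qquad\psi(w)=\Phi(w)-\lambda w_0.$$

Convexity gives $\Psi\ge0$. Clearly $\Psi(w_0)=0$ and $\psi\le\Psi$.

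By (5), a check leaves the mean of $W_i$ unchanged and raises the mean of $-\ln W_i$ by $D(a\|a_i)$. By concavity in $u$, it raises the mean of $\Psi(W_i)$ by at most $D(a\|a_i)/\mathcal E(1/W_i)$. So Lemma 6 applies, with

$$\psi(2\delta/T)=\int_{\ln(1/w_0)}^{\ln(T/(2\delta))}\frac{du}{\mathcal E(e^u)}-\frac1{\mathcal E(1/w_0)}.$$

Finally, use $\mathcal E(x)\ge\mathcal E(1)\min(1,x)$ to adjust the endpoints and bound the last term. ∎

**Proof of the lower bound in Theorem 1.** Define

$$E(x)=\max_{j\le J}\,\min(2^j,x)\,r_j.$$

This function has the monotonicity properties required by Lemma 7. Because $r_j$ is nonincreasing, $E(2^j)=E_j$ for $j\le J$, and $E(x)=E_J$ for $x\ge T$. Consequently $E(1)=r_0$,

$$\int_0^{\ln(T/\delta)}\frac{du}{E(e^u)}\ge I,\qquad\text{and}\qquad\frac{r_j}{E(x)}\le2^{-j}+\frac1x.\tag{6}$$

In the homogeneous environment, $a_i=a$ for every clean $i\in S$ unless all of $S$ is clean. In that case $D(a\|a_i)=c_jr_j$. By (6) and $|S|\le2^j$, the sum in Lemma 7 is at most

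$$c_j\,\mathbf 1_{S\text{ clean}}\Big(1+\sum_{i\in S}W_i\Big).$$

By (4), its conditional expectation equals

$$c_j\big[\Pr(S\text{ has no flaw}\mid H)+\Pr(S\text{ has exactly one flaw}\mid H)\big]\le c_j.$$

Lemma 7 with $\mathcal E=E$ and $M=1$ completes the proof. ∎

**Proof of Theorem 3.** The environment satisfies (V) and (G), so Theorem 1 gives the upper bound. For the lower bound, take

$$\mathcal E(x)=\max_{j\le J}\frac{\min(2^j\Delta_j^2,\;x\Delta_j)}{c_j}.$$

By (1) and $d(i|X)\le B\Delta_j$, the sum in Lemma 7 is at most

$$\frac{2c_j}\eta\sum_{i\in S\setminus X}d(i|X)^2\Big(\frac1{2^j\Delta_j^2}+\frac{W_i}{\Delta_j}\Big)\le\frac{2c_j}\eta\Big(B^2+B\sum_{i\in S\setminus X}d(i|X)W_i\Big).$$

By (4), the last sum has the same conditional expectation as $\sum_{i\in X}d(i|X\setminus\{i\})$. Adding the flaws one at a time and using diminishing returns bounds this by $a(\emptyset)-a(X)\le1$. So Lemma 7 applies with $M=K$. Also $\mathcal E(1)\ge\eta r_0/2$ by (1).

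Next, $\mathcal E(x)\le KE(x^2)$ for $x\ge1$. If $2^j\le x^2$, the $j$-th term is at most $2^jr_j\le E(x^2)$. Otherwise it is at most

$$\frac{x\Delta_j}{c_j}\le\sqrt{\frac{x^2r_j}{c_0}}\le\sqrt{\frac{E(x^2)}{c_0}}\le\frac{E(x^2)}{\sqrt{c_0r_0}}.$$

Substituting $u'=2u$ and using (6), the integral in Lemma 7 is at least $I/K$. The cost per step is therefore at least $I/K-K$. It is also at least 1, which gives the claim. ∎

### A.5 Proof of Theorem 4

**Lower bound.** For $x\ge4B$, put

$$t_x=(4B/x)^{\gamma/2},\qquad A_x=(0,t_x],\qquad\psi_x(w)=(1-xw/2)_+^2.$$

Then $w_{A_x}\ge4/x$, so $\psi_x(w_{A_x})=0$. The function $\psi_x$ is convex and nonincreasing, its derivative is $(x^2/2)$-Lipschitz, and $\psi_x\ge1/4$ on $(0,1/x]$.

Consider a check of format $j$ on $S$, and a clean step $i\in S$. Let $\theta^*$ be the largest severity in $S$, and put $V_i=\omega_i((\theta^*,1])$. By (4),

$$\mathbb E\Big[\sum_{i\in S\text{ clean}}V_i\ \Big|\ H\Big]=\Pr(S\text{ has a unique most severe flaw}\mid H)\le1.\tag{7}$$

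Write $W=W_i^{A_x}$. In the notation of (5),

$$0\le W(a-\bar a)=\Delta_j\int_{A_x}(t-\theta^*)_+\,\omega_i(dt)\le\Delta_jt_x\min(W,V_i).$$

The increment of $W$ has mean zero and variance $W^2(a-\bar a)^2/(a(1-a))$. So $\psi_x(W)$ rises in expectation by at most $x^2/4$ times this variance.

If $W>2/(\eta x)$, then $\psi_x(W)$ vanishes both before and after the check, because the multiplier in (5) is at least $\eta$. In all cases, using $\Delta_j^2\le c_jr_j$, the expected increase is at most

$$Kc_jr_j\,t_x^2\min(1,xV_i)^2.$$

We apply Lemma 6 to the sets $A_x$ and the functions $\Psi=\psi=\psi_x/(t_x^2E(x))$, with $x$ ranging over a finite set $\mathcal X\subset[4B,T/(2\delta)]$. Suppose that for all $j\le J$ and $V\ge0$,

$$r_j\sum_{x\in\mathcal X}\frac{\min(1,xV)^2}{E(x)}\le K(2^{-j}+V).\tag{8}$$

Then (7) shows that we may take $M=K$, and therefore

$$C_\nu(T,\delta)\ge\frac1K\sum_{x\in\mathcal X}\frac{x^\gamma}{E(x)}.$$

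For a singleton $\mathcal X$, inequality (8) follows from (6). Taking $x=T/(2\delta)$ gives $C_\nu\ge T^{\gamma-\sigma}\delta^{-\gamma}/K$. If this $x$ is below $4B$, the same bound follows from $C_\nu\ge1$.

When $\gamma=\sigma$, we also take $\mathcal X$ to be the powers of two in $[4B,T]$. On this range $E(x)\asymp x^\sigma$, with $\sigma>0$. Put $y=\min(2^j,1/V)$ and split the sum in (8) at $y$. The two geometric series give

$$\sum_{x\ge y}x^{-\sigma}+V^2\sum_{x<y}x^{2-\sigma}\le Ky^{-\sigma}.$$

Since $y\le2^j$ and $\sigma\le1$, we have

$$r_jy^{-\sigma}\le B\,2^{j(\sigma-1)}y^{-\sigma}\le B/y\le B(2^{-j}+V).$$

So (8) holds, and $C_\nu\ge|\mathcal X|/K$. Together with $C_\nu\ge1$, this gives $C_\nu\ge J/K$.

**Upper bound.** We nest uncapped RCR at every level $j=0,\dots,J$. A level-0 candidate is a single step. A level-$(j+1)$ candidate consists of two accepted level-$j$ blocks. The accepted level-$J$ block is released. Set

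$$\alpha_j=\frac1{40}\left(\frac1{J+1}+\frac1{(j+1)^2}+\frac1{(J-j+1)^2}\right),$$

so that $\sum_j\alpha_j\le1/8$. The target failure probabilities are $f_j=\alpha_{j+1}/2$ for $j<J$, and $f_J=\delta$.

At level $j$, let $z^2=\ln(1/\alpha_j)/2\ge1$. For a value $\tau_j\le1$ chosen below, buy $n=\lceil4z^2/(\tau_j\Delta_j)^2\rceil$ checks in format $j$. Accept if at least $np_j-z\sqrt n$ approve. By (1), this vote costs at most $K\ln(1/\alpha_j)/(\tau_j^2r_j)$.

Let $\pi_j(t)$ be the probability of accepting a candidate whose largest severity is $t$. Hoeffding's inequality gives $\pi_j(0)\ge1-\alpha_j$, and $\pi_j(t)\le e^{-2t^2/\tau_j^2}$ for $t\ge\tau_j$. Summing over intervals of length $\tau_j$,

$$\int\pi_j\,d\nu\le K\tau_j^{2/\gamma}.\tag{9}$$

Let $\mu_j$ be the law of the largest severity in an accepted level-$j$ block, restricted to $(0,1]$. The corresponding measure for a level-$(j+1)$ candidate is at most $2\mu_j$, since its largest severity occurs in one of its two halves.

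Level 0 accepts with probability at least $(1-b)/2$. Suppose inductively that each level $i$ with $1\le i\le j$ accepts with probability at least $1-2\alpha_i$. The product of the acceptance probabilities up to level $j$ is then at least $3(1-b)/8$, and so

$$\mu_j(dt)\le\frac{8}{3(1-b)}\,2^j\,\pi_j(t)\,\nu(dt).$$

By (9), the accepted block is unsafe with probability at most $K_12^j\tau_j^{2/\gamma}$, for a fixed constant $K_1\ge1$. Choose $\tau_j=(f_j/(K_12^j))^{\gamma/2}$, which makes this at most $f_j$.

For $j<J$, the next candidate is then unsafe with probability at most $\alpha_{j+1}$. It is accepted with probability at least $1-2\alpha_{j+1}$, which closes the induction. The released output is unsafe with probability at most $f_J=\delta$.

Regeneration multiplies expected costs by at most $8/(3(1-b))$ in total. Since $\alpha_J\ge1/40$, the expected cost per step is at most

$$K\left(1+\sum_{j<J}2^{(\gamma-\sigma)j}\,\alpha_{j+1}^{-\gamma}\ln\frac1{\alpha_j}+T^{\gamma-\sigma}\delta^{-\gamma}\right).$$

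It remains to bound the sum.

- If $\gamma<\sigma$, it is at most $K$, because $\alpha_j\ge(j+1)^{-2}/40$.
- If $\gamma>\sigma$, it is at most $KT^{\gamma-\sigma}$, because $\alpha_j\ge(J-j+1)^{-2}/40$.
- If $\gamma=\sigma$, it is at most $K(J+1)^{1+\gamma}\ln(J+2)$, because $\alpha_j\ge(J+1)^{-1}/40$.

These are the stated upper bounds. ∎
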